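# Sharp Generalization Bounds for Stable Resampling Algorithms

Claude

*Autonomous unpublished manuscript*

**Abstract**

In its best current form, the exponential bound of Elisseeff, Evgeniou and Pontil (2005) for randomized algorithms multiplies the stability by $\log(1/\delta)$. It also contains a randomization term that need not decrease with the sample size $m$. We improve both terms for algorithms that access their data through $T$ random bags of size $k$ and have controlled higher-order differences. For bagging a $\gamma$-stable learner with the square, logistic or exponential loss, the expected and empirical errors differ by at most a constant times
$$\frac km\min\Big\{1,\ \gamma\Big(1+\frac{\log(1/\delta)}{T}\Big)\Big\}+\sqrt{\frac{\log(1/\delta)}{m}}.$$
We prove a matching lower bound for subbagging with the square loss, for every $T$. Thus $\log(1/\delta)$ bags remove a factor that is unavoidable for general stable algorithms. For arbitrary Lipschitz losses we obtain a weaker bound of the same kind.

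**Keywords:** stability, randomized algorithms, bagging, generalization error, lower bounds.

## 1. Introduction

An algorithm is stable if no single training point has much influence on its output. Bousquet and Elisseeff (2002) derived exponential generalization bounds from this property. Elisseeff, Evgeniou and Pontil (2005), henceforth EEP, extended those bounds to randomized algorithms and applied them to bagging (Breiman, 1996). The deterministic bound was later improved by Feldman and Vondrák (2019), Bousquet et al. (2020) and Nguyen-Cung and Nguyen (2026a). It is now known to be optimal (Dewasurendra, 2026; Nguyen-Cung and Nguyen, 2026b).

EEP asked whether their randomization term can be made to decrease with $m$, whether bagging provably helps, and what the lower bounds are. Our aim is to sharpen their main result, Theorem 15, far enough to determine the worst-case generalization gap of subbagging. The answer is smaller than anything that follows from uniform stability alone.

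Section 2 recalls the existing bounds. Section 3 gives a refinement for all randomized algorithms (Proposition 5) and our main result, for resampling algorithms (Theorem 7). Section 4 treats bagging (Theorems 8–10). The longer proofs are in the appendices.

## 2. Existing Bounds on Stability and Generalization

### 2.1 Notation

The training set $\mathcal D=(z_1,\dots,z_m)$, with $m\ge2$ and $z_i=(x_i,y_i)$, is drawn i.i.d. from $P$. The algorithm returns $f_{\mathcal D,\mathbf r}$, where $\mathbf r=(\mathbf r_1,\dots,\mathbf r_T)$ has i.i.d. coordinates, called *rounds*, and is independent of $\mathcal D$. We write $Ph=\mathbf E_zh(z)$ and study
$$K=R_{gen}-R_{emp}=P\ell(f_{\mathcal D,\mathbf r},\cdot)-\frac1m\sum_{i=1}^m\ell(f_{\mathcal D,\mathbf r},z_i).$$
All functions are measurable and all losses are bounded. Through Section 3.1 we take $0\le\ell\le1$.

The letters $c,C$ denote positive universal constants, and $[m]=\{1,\dots,m\}$. We put $p=\log(1/\delta)$ and assume $p\ge2$. By Markov's inequality, $|X|\le e\|X\|_p$ with probability at least $1-\delta$, so it is enough to bound moments.

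### 2.2 Uniform Stability

**Definition 1 (EEP)** *An algorithm has random uniform stability $\beta$ if, for all $\mathcal D,i,z$,*
$$|\mathbf E_{\mathbf r}\ell(f_{\mathcal D,\mathbf r},z)-\mathbf E_{\mathbf r}\ell(f_{\mathcal D^{\setminus i},\mathbf r},z)|\le\beta,$$
*where $\mathcal D^{\setminus i}$ is the training set without $z_i$.*

**Theorem 2 (EEP, Theorem 15)** *Suppose also that changing one round changes the loss by at most $\rho$. With probability at least $1-\delta$,*
$$K\le2\beta+\Big(\frac{1+4m\beta}{\sqrt{2m}}+\sqrt{2T}\rho\Big)\sqrt{\log(2/\delta)}.$$

The optimal deterministic bound rests on the following inequality.

**Theorem 3 (Nguyen-Cung and Nguyen, 2026a)** *Let $Z_1,\dots,Z_n$ be independent. Suppose that $\mathbf E[g_i(Z)\mid Z_{-i}]=0$, that $|\mathbf E[g_i(Z)\mid Z_i]|\le M$, and that changing $Z_j$, $j\ne i$, changes $g_i$ by at most $b$. Then $\|\sum_ig_i\|_p\le16pnb+M\sqrt{2pn}$ for all $p\ge2$.*

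Inserting this in the argument of EEP gives the benchmark
$$\|K\|_p\le C\big(\beta p+\sqrt{p/m}+\rho\sqrt{Tp}\big).\tag{1}$$
One can instead condition on $\mathbf r$. The bound of Nguyen-Cung and Nguyen (2026b) then has no term in $\rho$, but it replaces $\beta$ by the root mean square of the sensitivities to the individual points. The factor $p$ remains. We need a simple variant with the arithmetic mean.

**Lemma 4** *(a) In Theorem 3, suppose that $|g_i|\le M$ and that the sensitivity to $Z_j$ is $c_j$. Then $\|\sum_ig_i\|_p\le32p\sum_jc_j+5M\sqrt{pn}$.*

*(b) If $|u(\mathcal D,z)|\le M$ and replacing $z_j$ changes $u$ by at most $c_j$, then*
$$\Big\|Pu(\mathcal D,\cdot)-\frac1m\sum_iu(\mathcal D,z_i)\Big\|_p\le C\Big(\frac pm\sum_jc_j+M\sqrt{\frac pm}\Big).$$

**Proof** (a) Order the indices so that $c_1\ge c_2\ge\cdots$. Apply Theorem 3 to each block $2^l\le i<2^{l+1}$, conditionally on the coordinates outside it. The block contributes at most $16p2^lc_{2^l}+M\sqrt{2^{l+1}p}$. Now sum, using $\sum_l2^lc_{2^l}\le2\sum_jc_j$.

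(b) We use the reduction of Bousquet et al. (2020). Let $\mathcal D^i$ have $z_i$ replaced by an independent copy $z_i'$, and put $g_i=\mathbf E_{z_i'}[Pu(\mathcal D^i,\cdot)-u(\mathcal D^i,z_i)]$. These functions satisfy (a) with $2M$ and $2c_j$. Their mean differs from the variable in (b) by at most $2\sum_jc_j/m$. ■

## 3. Stability and Generalization for Resampling Algorithms

### 3.1 Preliminary Reasoning

The first two terms of (1) are attained by deterministic algorithms. The third is attained as well.

**Example 1 (Signed memorization)** *Let $P$ have no atoms and let the $\mathbf r_t$ be fair signs. Let $a(\mathbf r)$ be $\frac\rho2\sum_t\mathbf r_t$ clipped to $[-\frac12,\frac12]$, and let the loss be $\frac12+a(\mathbf r)\mathbf 1_{z\in\mathcal D}$. Then $\beta=0$, but $|K|=|a(\mathbf r)|$ for every $m$.*

An improvement of (1) must therefore use more than $\beta$ and $\rho$. A first step is to measure how the effect of a round depends on the data, in the spirit of the second-order differences of Maurer (2017).

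For $\mathbf r,\mathbf r'$ differing in one round, let $c_j$ be the largest change in $\ell(f_{\mathcal D,\mathbf r},z)-\ell(f_{\mathcal D,\mathbf r'},z)$ caused by replacing $z_j$. Let $\tau$ be the supremum of $\frac1m\sum_jc_j$ over such pairs.

**Proposition 5** *Under the hypotheses of Theorem 2,*
$$\|K\|_p\le C\Big(\beta p+\sqrt{p/m}+\sqrt{Tp}\,\min\big\{\rho,\ \tau p+\rho\sqrt{p/m}\big\}\Big).$$

**Proof** Lemma 4(b) with $c_j=2\beta$ bounds $\mathbf E_{\mathbf r}K$. Revealing the rounds in order writes $K-\mathbf E_{\mathbf r}K$ as a sum of martingale differences $Y_t$, with $|Y_t|\le2\rho$. Each $Y_t$ is a conditional expectation of the change in $K$ when round $t$ is redrawn. Hence Lemma 4(b) also gives $\|Y_t\|_p\le C(\tau p+\rho\sqrt{p/m})$. Finally, $\|\sum_tY_t\|_p^2\le(p-1)\sum_t\|Y_t\|_p^2$ (Rio, 2009). ■

This leaves the term $\beta p$. To remove it, suppose that each round reads only a random part of the data. A function of a few rounds then has its own test set: the points that those rounds missed. Its error on these points is close to its expected error without any stability assumption.

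Stability is needed only to compare this error with the empirical error. That comparison can be made *for fixed $\mathcal D$*, where different rounds are independent and their deviations average out.

### 3.2 Resampling Algorithms

**Assumption 1:** *Round $t$ consists of a uniformly random sequence $(i_{t,1},\dots,i_{t,k})$ of indices, called a bag, and an independent seed $\omega_t$. Sampling is either with replacement and $k\le m$, or without replacement and $k\le3m/4$. The loss has the form*
$$\ell(f_{\mathcal D,\mathbf r},z)=\Psi(W_1,\dots,W_T;z),\qquad W_t=(z_{i_{t,1}},\dots,z_{i_{t,k}},\omega_t).$$

Put $\kappa=k/m$, and let $q\ge1/4$ be the probability that a bag misses a given index. Running the algorithm on $\mathcal D^{\setminus i}$ means drawing the bags from the other $m-1$ points. (EEP leave a blank in place of $z_i$. The bounds above hold under either convention.)

Fix a reference value $\circ$ for a round. It may be any value of $W_t$, or an extra symbol meaning that the round is skipped.

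**Definition 6 (Higher-order differences)** *For $I\subseteq[T]$ let*
$$\Psi_I=\sum_{J\subseteq I}(-1)^{|I\setminus J|}\Psi(W^J;\cdot),$$
*where $W^J_t=W_t$ for $t\in J$ and $W_t^J=\circ$ otherwise. Among sets with $|I|=d$, let $\rho_d$ be the supremum of $|\Psi_I|$, and let $\tau_d$ be the supremum of the change in $\Psi_I$ when one entry of one bag is replaced. Put*
$$\mathsf M=\sum_{d=0}^T(d+1)q^{-d/2}\binom Td\rho_d,\qquad\Gamma=\sum_{d=1}^Td^2\binom Td\tau_d.$$

Inclusion–exclusion gives $\Psi=\sum_I\Psi_I$, and $\Psi_I$ depends only on the rounds in $I$. The quantity $\rho_1$ plays the role of $\rho$.

### 3.3 The Main Bound

**Theorem 7** *Let an algorithm satisfy Assumption 1 and have random uniform stability $\beta$. With probability at least $1-\delta$ over $\mathcal D$ and $\mathbf r$,*
$$|R_{gen}-R_{emp}|\le\beta+C\mathsf M\sqrt{\frac pm}+C\frac km\min\Big\{\mathsf M,\ \Gamma\Big(\sqrt{\frac pT}+\frac pT\Big)\Big\}.$$

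The proof is in Appendix A. The coefficient of $\beta$ is one at every confidence level, and the randomization term now carries the factor $k/m$. The theorem is useful when $\mathsf M$ is bounded independently of $T$, as it is in the next section. When $\mathsf M$ is large, Proposition 5 may be better.

## 4. Bagging and Subbagging

A base learner maps $W_t$ to a predictor $f_t$ with values in $[-1,1]$. The output is $F=\frac1T\sum_tf_t$, and the loss is $\phi(F(x),y)$. Sampling with replacement gives bagging, and sampling without replacement gives subbagging.

Suppose that replacing one entry of the bag changes $f_t(x)$ by at most $\gamma$ and $\mathbf E_{\omega_t}f_t(x)$ by at most $\bar\gamma$. We take $\bar\gamma\le\gamma\le2$. The value $2$ places no restriction on the base learner.

For Lipschitz losses, both bounds recalled after Theorem 3 have a stability term of order at least $\kappa\gamma p$ when $\bar\gamma=\gamma$. Other work addresses related questions. Foster et al. (2019) obtain generalization for arbitrary base learners when $k=o(\sqrt m)$. Soloff et al. (2024) prove that bagging is always stable in mean square. Yuan and Li (2022) boost confidence by selecting among runs on subsamples.

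### 4.1 Regular Losses

Let $L_d=\sup_{|u|\le1,\,y}|\partial_u^d\phi(u,y)|$. Call $\phi$ *regular* if $L_d\le L\,d!\,R^{-d}$ for all $d\ge0$, with some $L$ and some $R>2$. For $|y|\le1$, the losses $(u-y)^2$, $e^{-yu}$ and $\log(1+e^{-yu})$ are regular, by Cauchy's estimate on discs of radius $3$. Define
$$\varepsilon=\frac km\min\Big\{1,\ \bar\gamma+\gamma\sqrt{\frac pT}+\gamma\frac pT\Big\}+\min\Big\{1,\sqrt{\frac pm}\Big\}.$$

**Theorem 8** *For bagging or subbagging with a regular loss and any $T\ge1$, we have $|R_{gen}-R_{emp}|\le C_{L,R}\,\varepsilon$ with probability at least $1-\delta$. The constant depends only on $L$ and $R$.*

**Proof** Let a skipped round contribute the zero predictor. For $|I|=d$, suppressing $x$ and $y$,
$$\Psi_I=T^{-d}\Big(\prod_{t\in I}f_t\Big)\int_{[0,1]^I}\phi^{(d)}\Big(\frac1T\sum_{t\in I}\theta_tf_t\Big)\,d\theta.$$
Thus $\rho_d\le L_dT^{-d}$ and $\tau_d\le\gamma(L_d+L_{d+1})T^{-d}$. Since $\binom Td\le T^d/d!$ and $q^{-1/2}\le2<R$, we obtain $\mathsf M\le C_{L,R}$ and $\Gamma\le C_{L,R}\gamma$.

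To bound $\beta$, pass from $\mathcal D$ to $\mathcal D^{\setminus i}$ one bag at a time, replacing each occurrence of $i$ by a uniformly chosen admissible index. On average $\kappa$ entries of the bag change. Let $f,f'$ be the old and new predictors, and let $A$ be the contribution of the other rounds to $F$. Then
$$|\phi(A+f/T)-\phi(A+f'/T)-\phi'(A)(f-f')/T|\le L_2|f-f'|/T^2.$$
The variable $A$ is independent of $(f,f')$, while $|\mathbf E(f-f')|\le\kappa\bar\gamma$ and $\mathbf E|f-f'|\le\kappa\gamma$. Summing over the rounds gives $\beta\le\kappa(L_1\bar\gamma+L_2\gamma/T)$. Theorem 7 and the bound $|K|\le2L$ complete the proof. ■

### 4.2 A Matching Lower Bound

**Theorem 9** *There are universal constants $c,p_0>0$ with the following property. For all $m$, $1\le k\le3m/4$, $T\ge1$, $0\le\bar\gamma\le\gamma\le2$ and $p\ge p_0$, there are a distribution and a base learner with these stability parameters for which subbagging with the square loss satisfies*
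$$\mathbb P\big(|R_{gen}-R_{emp}|\ge c\,\varepsilon\big)\ge e^{-p}.$$

The proof is in Appendix B.

### 4.3 Lipschitz Losses

Without regularity we are in the setting of Theorem 17 of EEP.

**Theorem 10** *Let $\phi$ take values in $[0,1]$ and be $1$-Lipschitz in its first argument. For subbagging, with probability at least $1-\delta$,*
$$|K|\le C\sqrt{\frac pm}+C\min\Big\{\kappa\gamma p,\ \ \kappa\gamma+\sqrt\kappa\,\log m\,\Big(\sqrt{\frac pm}+\frac{\gamma p}{\sqrt T}\Big)\Big\}.$$

The proof is in Appendix C. These theorems have the following consequences.

- **Averaging improves the worst-case gap.** For $\bar\gamma=\gamma$, the stability term is of exact order $\kappa\min\{1,\gamma(1+p/T)\}$. It falls from $\kappa\min\{1,\gamma p\}$ at $T=1$ to $\kappa\gamma$ at $T\approx\log(1/\delta)$. Further bags change only the constant.
- **The gain can be polynomial.** Take $k=m/2$, $\gamma=m^{-1/4}$ and $p=T=m^{1/4}$. The earlier bounds are vacuous, whereas Theorem 8 gives $O(m^{-1/4})$. If $\gamma=m^{-1/2}$, then $\sqrt p$ bags suffice for the rate $\sqrt{p/m}$ of an independent test set.
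- **Lipschitz losses reach the optimal rate with more bags.** If $k\le m/\log^2m$ and $T\ge\kappa^{-1}p^2\log^2m$, Theorem 10 gives $O(\kappa\gamma+\sqrt{p/m})$.
- **The bounds transfer to the leave-one-out error of EEP.** Suppose that deleting an entry moves the base prediction by at most $\gamma_0$. For subbagging with a $1$-Lipschitz loss, $|R_{loo}-R_{emp}|\le\kappa\gamma_0$ for every $\mathbf r$, because the bags have $kT$ entries in total.

## 5. Conclusions

The bound (1) cannot be improved in terms of $\beta$ and $\rho$ alone. For resampling algorithms with controlled higher-order differences, we have removed the factor $\log(1/\delta)$ from $\beta$ and made the randomization term proportional to $k/m$. For subbagging with the square loss, this determines the worst-case gap up to universal constants.

We have not determined the exact dependence on $T$ for general Lipschitz losses. In particular, we do not know whether the $\sqrt T$ or the $\log m$ in Theorem 10 is necessary.

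## Appendix A. Proof of Theorem 7

We first prove a statement about a fixed training set. It is a transductive stability bound of the kind studied by El-Yaniv and Pechyony (2006).

**Lemma 11** *Fix $z_1,\dots,z_m$ and $1\le j<m$. Suppose that $|h(w_1,\dots,w_j;z)|\le M$ and that replacing $w_l$ changes $h$ by at most $c_l$. For a uniform permutation $\pi$ of $[m]$, put $h_\pi=h(z_{\pi(1)},\dots,z_{\pi(j)};\cdot)$ and*
$$Y=\frac1{m-j}\sum_{l>j}h_\pi(z_{\pi(l)})-\frac1m\sum_ih_\pi(z_i).$$
*Then $|Y|\le2Mj/m$, and for all $s\ge2$,*
$$\|Y\|_s\le C\Big(\frac sm\sum_lc_l+M\sqrt{\frac s{m-j}}\Big).$$

**Proof** Let $n=\min\{j,m-j\}$. The variable $Y$ equals $j/m$ times the average of
$$\frac1n\sum_{l=1}^n\big[h_\pi(z_{\pi(b_l)})-h_\pi(z_{\pi(a_l)})\big]\tag{2}$$
over all choices of distinct $a_1,\dots,a_n\le j$ and distinct $b_1,\dots,b_n>j$. This gives the first claim.

Fix one such choice. Condition on the unordered pairs $\{\pi(a_l),\pi(b_l)\}=\{u_l,v_l\}$ and on all other values of $\pi$. The orders within the pairs are independent fair signs $\sigma_l$. The $l$-th summand of (2) is $\sigma_lH_l$, where $H_l=h_\pi(z_{u_l})-h_\pi(z_{v_l})$. We have $|H_l|\le2M$, and flipping $\sigma_{l'}$ changes $H_l$ by at most $2c_{a_{l'}}$.

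Replace $H_l$ by its mean over $\sigma_l$, at a cost of at most $c_{a_l}$. Lemma 4(a) now applies and bounds the $L_s$ norm of (2) by
$$C\Big(\frac sn\sum_lc_{a_l}+M\sqrt{\frac sn}\Big).$$
The average of $\frac1n\sum_lc_{a_l}$ over the choices is $\frac1j\sum_lc_l$. Minkowski's inequality and $j/(m\sqrt n)\le(m-j)^{-1/2}$ give the second claim. ■

**Step 1: decomposition.** For $|I|=d$, let $O_I$ be the set of indices missed by every bag in $I$, and put $\nu_d=\mathbf E|O_I|=mq^d$. Under both sampling schemes the indicators $\mathbf 1_{i\in O_I}$ are negatively associated (Dubhashi and Ranjan, 1998). Hence $\operatorname{Var}|O_I|\le\nu_d$, and Chernoff's bound gives, for $s\ge2$,
$$\mathbb P(|O_I|<\nu_d/2)^{1/s}\le e^{-\nu_d/(8s)}\le C\sqrt{s/\nu_d}.\tag{3}$$

Let $A_I$ be the mean of $\Psi_I(z_i)$ over $i\in O_I$, or over all $i$ if $O_I$ is empty. Put
$$Z_I=P\Psi_I-A_I,\qquad Y_I=A_I-\frac1m\sum_i\Psi_I(z_i).$$
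Then $K=\sum_I(Z_I+Y_I)$ and $Y_\emptyset=0$.

**Step 2: the terms $Z_I$.** This is the usual hold-out argument (compare Blum et al., 1999, and Cornec, 2010). Given $\mathbf r$ and the points outside $O_I$, the function $\Psi_I$ is fixed and the points in $O_I$ are i.i.d. Use Hoeffding's inequality when $|O_I|\ge\nu_d/2$. Otherwise use $|Z_I|\le2\rho_d$ and (3). This yields
$$\|Z_I\|_p\le C\rho_d\sqrt{p/\nu_d}.\tag{4}$$

**Step 3: the means of the $Y_I$.** Fix $\mathcal D$ for Steps 3 and 4. Let $\mathbf E^{\setminus i}$ denote expectation over $\mathbf r$ given that all $T$ bags miss $i$. This is the law of the algorithm on $\mathcal D^{\setminus i}$. Since $\Psi_I$ depends only on the rounds in $I$,
$$\mathbf E_{\mathbf r}\Big[\frac{|O_I|}{\nu_d}A_I\Big]=\frac1{mq^d}\sum_i\mathbf E_{\mathbf r}[\mathbf 1_{i\in O_I}\Psi_I(z_i)]=\frac1m\sum_i\mathbf E^{\setminus i}\Psi_I(z_i).$$
By the variance bound, the left side differs from $\mathbf E_{\mathbf r}A_I$ by at most $\rho_d/\sqrt{\nu_d}$. Summing over $I$ and using $\sum_I\Psi_I=\Psi$, we get
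$$\Big|\sum_I\mathbf E_{\mathbf r}Y_I\Big|\le\frac1m\sum_i\big|\mathbf E^{\setminus i}\Psi(z_i)-\mathbf E_{\mathbf r}\Psi(z_i)\big|+\frac{\mathsf M}{\sqrt m}\le\beta+\frac{\mathsf M}{\sqrt m}.\tag{5}$$

**Step 4: the fluctuations of the $Y_I$.** Let $d\ge1$. Condition on the seeds and on which of the $dk$ indices drawn in the rounds of $I$ coincide. The $j=m-|O_I|$ distinct indices, listed in order of first appearance, are then a uniform sequence without repetition.

The sensitivity of $\Psi_I$ to one of these points is at most $\tau_d$ times its multiplicity. The sensitivities therefore sum to at most $dk\tau_d$. Applying Lemma 11 when $|O_I|\ge\nu_d/2$, and (3) otherwise, gives
$$\|Y_I\|_{L_s(\mathbf r)}\le as+b\sqrt s\quad(s\ge2),\qquad a=Cd\kappa\tau_d,\quad b=C\rho_d/\sqrt{\nu_d}.$$
By Markov's inequality, $|Y_I|$ is stochastically dominated by $e(aE+b\sqrt E)$, where $E-2$ is a standard exponential variable.

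Let $I_1,\dots,I_n$ be disjoint sets of size $d$, with $n=\lfloor T/d\rfloor\ge T/(2d)$. The variables $Y_{I_l}$ are independent because $\mathcal D$ is fixed. Symmetrization and the contraction principle give
$$\Big\|\frac1n\sum_l(Y_{I_l}-\mathbf E_{\mathbf r}Y_{I_l})\Big\|_p\le\frac{2e}n\Big\|\sum_l\sigma_l(aE_l+b\sqrt{E_l})\Big\|_p\le Ca\Big(\sqrt{\frac pn}+\frac pn\Big)+Cb\sqrt p.$$
The last step uses Bernstein's inequality for the terms in $a$ and Minkowski's inequality for those in $b$.

The mean over all sets of size $d$ is an average of such means over disjoint sets (Hoeffding, 1963). Multiplying by $\binom Td$ and summing over $d$,
$$\Big\|\sum_I(Y_I-\mathbf E_{\mathbf r}Y_I)\Big\|_p\le C\kappa\Gamma\Big(\sqrt{\frac pT}+\frac pT\Big)+C\mathsf M\sqrt{\frac pm}.\tag{6}$$
Lemma 11 also gives $|Y_I|\le2d\kappa\rho_d$, so the left side of (6) is at most $4\kappa\mathsf M$.

Both estimates are uniform in $\mathcal D$. Together with (4), they bound the $L_p$ norm of $K-\sum_I\mathbf E_{\mathbf r}Y_I$ over $\mathcal D$ and $\mathbf r$. Markov's inequality and (5) prove the theorem. ■

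## Appendix B. Proof of Theorem 9

Our base learners ignore the labels. Put $G=\frac1m\sum_iF(x_i)-\mathbf E_xF(x)$. Since $(F+1)^2-(F-1)^2=4F$, one of the constant labelings $y=\pm1$ satisfies $\mathbb P(|K|\ge2a)\ge\frac12\mathbb P(|G|\ge a)$.

It is therefore enough to attain each term of $\varepsilon$ by $G$, up to a constant factor, with probability $e^{-Cp}$ for every $p\ge1$. We then choose the largest term and divide $p$ by a constant, which changes $\varepsilon$ by at most a constant factor.

We use the fact that a sum of $n$ fair signs is at least $c\min\{n,\sqrt{np}\}$ with probability at least $e^{-Cp}$ (Montgomery-Smith, 1990).

**(i) Sampling.** Let $x$ be a fair sign and $f_t(x)=x$. This attains $\min\{1,\sqrt{p/m}\}$.

**(ii) Memorization.** Let $x$ be uniform on $[0,1]$, and let $\chi_t(x)$ indicate that $x$ occurs in bag $t$. The learner $f_t=\bar\gamma\chi_t/2$ gives $G=\kappa\bar\gamma/2$ almost surely. With fair signs $\omega_t$, the learner $f_t=\gamma\omega_t\chi_t/2$ has mean zero and gives $G=\frac{\kappa\gamma}{2T}\sum_t\omega_t$. These examples and (i) settle the case $p\le T$.

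**(iii) The case $p>T$.** Put $v=p/T$ and $\eta_0=10^{-3}\min\{1,\gamma v\}$. We must attain $\kappa\eta_0$. If $\eta_0^2k<4v$, then $\kappa\eta_0\le2\sqrt{p/m}$ and (i) suffices. Otherwise $\eta_0k\ge4$, so there is an integer $\theta\equiv k\pmod2$ with $\eta:=\theta/k\in[\eta_0,2\eta_0]$. Put $J=\lceil v/\eta\rceil$.

Let $s$ be a sum of $k$ fair signs and let $H(u)=\mathbb P(s\ge u)$. Below, $u$ has the parity of $k$. For $0\le u\le3\eta k$,
$$\frac{\mathbb P(s=u+2)}{\mathbb P(s=u)}=\frac{k-u}{k+u+2}\ge1-8\eta.$$
For $0\le u\le2\eta k$, summing $\lfloor\eta k/2\rfloor+1$ consecutive point masses gives
$$H(u)\ge\mathbb P(s=u)\frac{1-e^{-4\eta^2k}}{8\eta}\ge\frac{\mathbb P(s=u)}{9\eta}.$$
Thus $H(u+2)\ge(1-9\eta)H(u)\ge e^{-10\eta}H(u)$ in this range. Since $\theta+2(J-1)\le2\eta k$,
$$H(\theta+2J)\ge e^{-10\eta J}H(\theta).\tag{7}$$

For a single bag we adapt the idea of Dewasurendra (2026), in which a ramp detects a unique extreme feature. Let $x$ be uniform on $\{-1,1\}^N$, where $N=\lceil1/(2H(\theta))\rceil$. Let $s_a$ be the sum of coordinate $a$ over the bag, and define
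$$f(x)=\max_{a\le N}\ \mathbf 1_{x_a=1}\min\Big\{1,\frac{(s_a-\theta)_+}{2J}\Big\}.$$
Replacing one entry changes $f$ by at most $1/J\le\eta/v\le\gamma$. To handle $\bar\gamma<\gamma$, the learner returns $f$ multiplied by an independent fair sign. Its mean prediction is then zero.

Call the bag *successful* if one $s_a$ is at least $\theta+2J$ and all the others are below $\theta$. Since $(N-1)H(\theta)\le1/2$, inequality (7) shows that success has probability at least
$$\tfrac12NH(\theta+2J)\ge\tfrac14e^{-10\eta J}\ge e^{-12v}.$$
On success, $f(x)=(1+x_a)/2$.

To make the bags independent, let an input consist of $T^2$ independent blocks of this kind. The seed selects one block uniformly, and the learner uses only that block. With probability at least $2^{-T-1}$, the $T$ selected blocks are distinct and all $T$ signs are positive. Condition on any such $\mathbf r$. All bags then succeed with probability at least $e^{-12vT}=e^{-12p}$.

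On that event, writing $a_t$ for the successful coordinate of bag $t$,
$$G=\frac1{2mT}\sum_t\sum_{i=1}^mx_{i,a_t}\ge\frac{\kappa\eta}2+\frac1{2mT}\sum_t\sum_{i\notin\text{bag }t}x_{i,a_t}.$$
The learners have not read the signs in the last sum, so it is conditionally nonnegative with probability at least $1/2$. Since $T<p$, we conclude that $\mathbb P(G\ge\kappa\eta/2)\ge e^{-Cp}$. ■

## Appendix C. Proof of Theorem 10

Let $n_i$ be the number of bags containing $i$, so that $\sum_in_i=kT$. Given $\mathbf r$, the sensitivity of the loss to $z_i$ is at most $\gamma n_i/T$. Lemma 4(b) gives the bound with the first entry of the minimum.

For the second entry we use a randomized version of the dyadic argument of Bousquet et al. (2020). We may assume $m\ge16$.

**Step 1: removing blocks.** For $B\subset[m]$ with $|B|\le m/8$, *repair* a bag by replacing its indices in $B$ with distinct uniform indices lying outside both $B$ and the bag. Let $f_{t,B}$ be the predictor of round $t$ averaged over this repair. Put $F_B=\frac1T\sum_tf_{t,B}$ and $g_B(z)=\phi(F_B(x),y)$. These functions do not depend on the points indexed by $B$.

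With $B$ uniform among the sets of size $b$, define
$$X_b=\mathbf E_B\,\frac1b\sum_{i\in B}\big(Pg_B-g_B(z_i)\big).$$
Since $|F_{\{i\}}-F|\le\gamma n_i/T$, we have $|K-X_1|\le2\kappa\gamma$. Let $b_*$ be the power of two in $(m/16,m/8]$. Hoeffding's and Minkowski's inequalities give $\|X_{b_*}\|_p\le C\sqrt{p/m}$. It remains to prove, for $2b\le b_*$, that
$$\|X_b-X_{2b}\|_p\le C\sqrt\kappa\big(\sqrt{p/m}+\gamma p/\sqrt T\big).\tag{8}$$

**Step 2: the effect of a random block.** Fix $\mathcal D$, $i$ and $x$. Let $B$ be uniform among the sets of size $b\le m/8$ that contain $i$, and write $|\cdot|_*$ for the $L_2$ norm over $B$. We claim that, for $s\ge2$,
$$\big\|\,|F_B(x)-F_{\{i\}}(x)|_*\big\|_{L_s(\mathbf r)}\le Cv_s,\qquad v_s=\sqrt{\kappa b}\,\big(m^{-1/2}+\gamma\sqrt{s/T}\big).\tag{9}$$

Consider first the mean over $\mathbf r$. Let $U_A$ be the expected base prediction at $x$ for a bag drawn from $A$. A repaired bag is uniform among the bags avoiding $B$, so $\mathbf E_{\mathbf r}F_B(x)=U_{[m]\setminus B}$.

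For $|A|=n>k$, the numbers $e_j=U_{A\setminus\{j\}}-U_A$, $j\in A$, sum to zero. Let $\iota_j$ indicate that the bag misses $j$, and put $a=1-k/n$. The covariance argument of Soloff et al. (2024) gives
$$a\sum_je_j^2=\operatorname{Cov}\Big(f(x),\sum_je_j\iota_j\Big)\le\Big(a(1-a)\frac n{n-1}\sum_je_j^2\Big)^{1/2}.$$
Hence $\frac1n\sum_je_j^2\le k/((n-1)(n-k))$, which is at most $C\kappa/m$ when $n\ge7m/8$. Deleting the elements of $B\setminus\{i\}$ in random order thus produces a martingale whose increments have at most this variance. Therefore
$$|\mathbf E_{\mathbf r}(F_B(x)-F_{\{i\}}(x))|_*^2\le C\kappa b/m.$$

Next consider $D_t=f_{t,B}(x)-f_{t,\{i\}}(x)$. The repair can be performed in two stages. First remove $i$, obtaining a bag $Q$, and then remove the rest of $B$, obtaining $Q'$. The number $N=|Q\cap B|$ is independent of $(\mathbf r_t,Q)$ and has mean at most $\kappa b$.

Condition on $N$, the seed, the changed positions, the unchanged entries, and the unordered pair of old and new indices at each changed position. By permutation symmetry, the orders within these $N$ pairs are independent fair signs. The difference $\Delta$ between the predictions from $Q'$ and $Q$ is odd in these signs and has bounded differences $2\gamma$. McDiarmid's inequality bounds its $L_s$ norm given $N$ by $C\gamma\sqrt{Ns}$.

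Since $|D_t|_*^2\le\mathbf E[\Delta^2\mid\mathbf r_t]$, Jensen's and Minkowski's inequalities give
$$\big\||D_t|_*^2\big\|_{s/2}\le C\gamma^2s\,\mathbf EN\le C\gamma^2\kappa bs.$$
For independent centered vectors $V_t$ in a Hilbert space and $\lambda>0$, Pinelis and Sakhanenko (1986) show that
$$\mathbf E\cosh\Big(\lambda\Big|\sum_tV_t\Big|\Big)\le\prod_t\mathbf E\big(e^{\lambda|V_t|}-\lambda|V_t|\big).$$
For $V_t=D_t-\mathbf E_{\mathbf r}D_t$, our moment bound makes each factor at most $e^{C\lambda^2\gamma^2\kappa b}$. The norm of $\frac1T\sum_tV_t$ therefore has $L_s$ norm at most $C\gamma\sqrt{\kappa bs/T}$. This proves (9).

**Step 3: one dyadic scale.** Let $B\subset B'$ be uniform sets of sizes $b$ and $2b$. Put $u=g_B-g_{B'}$ and $\xi_i=Pu-u(z_i)$. Then
$$X_b-X_{2b}=\mathbf E_{B,B'}\frac1b\sum_{i\in B}\xi_i.$$
Given $\mathbf r$, $B$, $B'$ and the points outside $B$, the variables $\xi_i$, $i\in B$, are independent and centered.

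The inequality $e^{w-w^2/2}\le1+w+w^2/2$ implies $\mathbf E\exp(\lambda\xi-\lambda^2(\xi^2+\mathbf E\xi^2)/2)\le1$ for centered $\xi$ (Bercu and Touati, 2008). Take the product over $i\in B$ and apply Jensen's inequality over $(B,B')$. For every real $\lambda$,
$$\mathbf E\exp\big(\lambda b(X_b-X_{2b})-\lambda^2bV\big)\le1,\qquad V=\mathbf E_{B,B'}\frac1{2b}\sum_{i\in B}\big(\xi_i^2+\operatorname{Var}_Pu\big).$$

Choosing $i$ uniformly in $B$ is the same as choosing $i$ uniformly in $[m]$ and then choosing $B$ and $B'$ to contain it. Also,
$$\xi_i^2+\operatorname{Var}_Pu\le2u(z_i)^2+2Pu^2,\qquad|u|\le|F_B-F_{\{i\}}|+|F_{B'}-F_{\{i\}}|.$$
Apply (9) at $x=x_i$ and integrated over $P$, for the sizes $b$ and $2b$. Minkowski's inequality gives $\|\sqrt V\|_s\le Cv_s$.

Now take $\lambda=\pm\sqrt{s/b}/v_s$. Markov's inequality, applied to the two exponentials and to $V$, shows that
$$|X_b-X_{2b}|\le Cv_s\sqrt{s/b}=C\sqrt\kappa\big(\sqrt{s/m}+\gamma s/\sqrt T\big)$$
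with probability at least $1-3e^{-s}$, for each $s\ge2$. Integrating this tail gives (8). Summing over the at most $\log_2m$ scales completes the proof. ■
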